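# An elementary convergence proof for the discretized Monge problem with a Finsler cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benamou, Carlier and Hatchi showed that, on regular triangulations and for weakly convergent data, the normalized $P_1$ solutions of the dual Monge problem with a Finsler cost converge uniformly, along a subsequence, to a Kantorovich potential. We give a short and self-contained proof, valid on bounded polyhedral domains of any dimension, convex or not. Smooth competitors are obtained as soft maxima of finitely many rounded cones. The argument needs no extension, no convolution, no Rademacher theorem and no weak compactness of gradients.

**Keywords:** Monge's problem, Finsler distance, finite elements, soft maximum.

**MS Classification:** 49Q22, 65K10, 65N30.

## 1 Introduction

Let $\Omega$ be a bounded polyhedral domain of $\mathbb R^d$, that is, a connected open set whose closure has a finite triangulation. For probability measures $f^-$ and $f^+$ on $\overline\Omega$, consider the transport problem

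$$\inf_{\pi\in\Pi(f^-,f^+)}\int_{\overline\Omega\times\overline\Omega}d_L(x,y)\,\mathrm d\pi(x,y),\tag{1.1}$$

in which $\pi$ ranges over the couplings of $f^-$ and $f^+$, and

$$d_L(x,y):=\inf\Big\{\int_0^1L(\gamma,\dot\gamma)\,\mathrm dt\ :\ \gamma\in W^{1,1}([0,1],\overline\Omega),\ \gamma(0)=x,\ \gamma(1)=y\Big\}.\tag{1.2}$$

We assume that $L$ is continuous, that each $L(x,\cdot)$ is a norm and that, for some $C>0$,

$$C^{-1}|\xi|\le L(x,\xi)\le C|\xi|,\qquad (x,\xi)\in\overline\Omega\times\mathbb R^d.\tag{1.3}$$

Benamou, Carlier and Hatchi [3] discretize the dual of (1.1) by piecewise affine finite elements; other finite element schemes for Monge's problem can be found in [1] and [2]. Their main theoretical result, [3, Proposition 3.2], is stated for $d=2$. It says that, for regular meshes and weakly convergent data, a sequence of normalized discrete solutions converges uniformly to a Kantorovich potential. Our purpose is to prove it by simpler means.

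The proof in [3] rests on the equivalence, recalled there without proof, between the Lipschitz constraint for $d_L$ and an almost everywhere constraint on the gradient. One implication is combined with an extension to $\mathbb R^d$, convolution and Jensen's inequality to produce smooth competitors. The other is combined with weak-$*$ compactness of the discrete gradients and Riemann sums to show that the limit is admissible. The extension step is moreover unavailable at a re-entrant corner (see subsection 3.3). We work without convexity of $\Omega$, as does the January 2016 version of [3]; the July 2016 revision assumes it.

We keep the outline of [3], which is to extract a limit and compare it with interpolated smooth functions, but we use none of the tools just listed. Admissibility of the limit follows by integrating along a path. Smooth competitors come from a finite covering: at each point we place a rounded cone whose tip is slightly *above* the graph to be approximated. The maximum of finitely many of these cones lies above the whole graph. Each cone therefore matters only near its tip, where its slope is admissible by construction. Boundary points and interior points are treated alike.

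Gluing by a regularized maximum is Richberg's idea [9]; see [4] for a general version. Raising a function which touches a graph from below is familiar from Ishii's form of Perron's method [5], and the log-sum-exp smoothing is classical (see for instance [8]). In optimal transport, the closest argument we know is that of Schmitzer and Wirth [10, Appendix A] for the Euclidean geodesic distance, later adapted in [6]. It is a Stone–Weierstrass argument with smoothed minima and maxima, and it first requires *globally* admissible $C^1$ functions with prescribed values at two points. Our cones are explicit and need only be admissible near one point, so that this step disappears. For smoothing on Finsler manifolds by local convolutions and partitions of unity, we refer to the appendix of [7].

Section 2 recalls the dual problem and two elementary facts about the metric. Section 3 presents the discrete problem, the convergence proof and a nonconvex example.

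## 2 Dual formulation

### 2.1 Kantorovich potentials

Put $f:=f^+-f^-$ and let $K$ be the set of functions $u:\overline\Omega\to\mathbb R$ such that $u(y)-u(x)\le d_L(x,y)$ for all $x,y$. A Kantorovich potential is by definition a solution of the dual of (1.1),

$$\sup_{u\in K}\ \langle f,u\rangle.\tag{2.1}$$

The dual norm and its unit ball are denoted by

$$L^*(x,p):=\max\{p\cdot\xi\ :\ L(x,\xi)\le1\},\qquad B^*(x):=\{p\ :\ L^*(x,p)\le1\}.$$

Thus $L^*(x,p)\le C|p|$ and $L(x,\xi)=\max_{p\in B^*(x)}p\cdot\xi$.

### 2.2 Local behaviour of the metric

By (1.3) and the uniform continuity of $L$ on $\overline\Omega\times\{|\xi|=1\}$, there is a nondecreasing function $\omega\ge 0$, with $\omega(r)\to0$ as $r\to0$, such that

$$L(x,\cdot)\le(1+\omega(|x-y|))\,L(y,\cdot),\qquad x,y\in\overline\Omega.\tag{2.2}$$

The same inequality follows for $L^*$, which is therefore continuous.

Fix a triangulation of $\overline\Omega$ and a point $y\in\overline\Omega$. The closed simplices which do not contain $y$ are at positive distance from it. Hence *every $x\in\overline\Omega$ close enough to $y$ shares a simplex with $y$*. Taking the segment as a path in (1.2), we obtain

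$$d_L(x,y)\le(1+\omega(|x-y|))\,L(y,x-y)\quad\text{for $x\in\overline\Omega$ near $y$.}\tag{2.3}$$

The neighbourhood may depend on $y$. By (2.3), the triangle inequality and connectedness, $d_L$ is finite and continuous on $\overline\Omega\times\overline\Omega$. Ascoli's theorem then shows that the elements of $K$ with zero mean form a compact subset of $C(\overline\Omega)$.

## 3 Discretization and convergence

### 3.1 Discretization

The assumptions are those of [3], with $d$ arbitrary. Let $\mathcal T_h$ be triangulations of $\overline\Omega$ by closed simplices of diameter at most $Ch$, and choose a point $x_T$ in each $T\in\mathcal T_h$. Let $E_h$ be the space of continuous functions on $\overline\Omega$ which are affine on each simplex; such functions are Lipschitz. The meshes are assumed regular, meaning that the nodal interpolation $I_h$ satisfies

$$\lim_{h\to0}\|\nabla w-\nabla I_hw\|_{L^\infty}=0\quad\text{for all }w\in C^1(\overline\Omega).\tag{3.1}$$

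The data $f_h$ are signed measures on $\overline\Omega$ such that $\langle f_h,1\rangle=0$ and $\langle f_h,\varphi\rangle\to\langle f,\varphi\rangle$ as $h\to0$ for every $\varphi\in C(\overline\Omega)$. The discrete problem reads

$$\sup_{v_h\in K_h}\langle f_h,v_h\rangle,\qquad K_h:=\{v_h\in E_h\ :\ L^*(x_T,\nabla v_h|_T)\le1\ \text{ for all }T\in\mathcal T_h\}.\tag{3.2}$$

It has solutions, since $K_h$ is compact modulo constants.

### 3.2 Convergence

Our only smoothing device is the *soft maximum* of functions $g_1,\dots,g_m\in C^\infty(\mathbb R^d)$, defined for $k>0$ by $w:=\frac1k\log\sum_ie^{kg_i}$. It is smooth and satisfies

$$0\le w-\max_ig_i\le\frac{\log m}k,\qquad\nabla w=\sum_i\theta_i\nabla g_i,\qquad\theta_i:=\frac{e^{kg_i}}{\sum_je^{kg_j}}.\tag{3.3}$$

**Lemma 3.1.** *Every $u\in K$ is a uniform limit on $\overline\Omega$ of functions $w\in C^\infty(\mathbb R^d)$ such that*

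$$\max_{x\in\overline\Omega}L^*(x,\nabla w(x))<1.\tag{3.4}$$

*Proof.* It suffices to approximate $v:=\lambda^2u$, where $0<\lambda<1$. Fix $\varepsilon>0$. Throughout, $x$ ranges over $\overline\Omega$.

**Step 1: one cone.** We claim that for each $y\in\overline\Omega$ there is $g\in C^\infty(\mathbb R^d)$ with

$$g(y)>v(y),\qquad g\le v+\varepsilon,\qquad L^*(x,\nabla g(x))<1\ \text{ whenever }g(x)\ge v(x).\tag{3.5}$$

By (2.3), $v(y)-v(x)<\lambda L(y,x-y)$ for $x\ne y$ near $y$. Since $v$ is bounded, we can fix $M>0$ so large that

$$c(x):=v(y)-\lambda L(y,x-y)-M|x-y|^2<v(x)\quad\text{for all }x\neq y.$$

Given $\delta\in(0,\varepsilon/2)$, let $N$ be the soft maximum of the affine functions $x\mapsto p\cdot(x-y)$, where $p$ runs over a finite net of $B^*(y)$. By (3.3), $\nabla N$ takes its values in the convex set $B^*(y)$. We take the net fine enough and $k$ large enough that $|N(x)-L(y,x-y)|\le\delta$ on $\overline\Omega$. The function

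$$g(x):=v(y)+\delta-\lambda N(x)-M|x-y|^2$$

then satisfies $c<g<c+2\delta$, which gives the first two conditions in (3.5). Moreover, (2.2) for $L^*$ yields

$$L^*(x,\nabla g(x))\le\lambda\big(1+\omega(|x-y|)\big)+2CM|x-y|.$$

The right-hand side is less than $1$ on an open ball centred at $y$ which does not depend on $\delta$. Outside this ball, $v-c$ has a positive lower bound by compactness, so $g<v$ there once $\delta$ is small. This proves (3.5).

**Step 2: finitely many cones.** As $y$ varies, the relatively open sets $\{g>v\}$ cover $\overline\Omega$. A finite subcover provides $g_1,\dots,g_m$ and $\eta>0$ such that

$$v+\eta\le\max_ig_i\le v+\varepsilon\quad\text{on }\overline\Omega.$$

The continuous functions $L^*(x,\nabla g_i(x))$ have a common bound $A$ on $\overline\Omega$. By (3.5), they have a common bound $\mu<1$ on the respective compact sets $\{g_i\ge v\}$.

Let $w$ be the soft maximum of the $g_i$. If $g_i(x)<v(x)$, then $\theta_i(x)\le e^{-k\eta}$. Hence

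$$L^*(x,\nabla w(x))\le\sum_i\theta_i(x)\,L^*(x,\nabla g_i(x))\le\mu+mAe^{-k\eta}.$$

For large $k$ we thus have both (3.4) and $v\le w\le v+2\varepsilon$. $\square$

We now obtain the convergence theorem of [3].

**Proposition 3.2.** *Let $\Omega$, $L$ and $f^\pm$ be as in section 1, and $\mathcal T_h$ and $f_h$ as in subsection 3.1. For each $h$, let $u_h$ be a maximizer in (3.2) with zero mean. Then every sequence of meshsizes tending to $0$ has a subsequence along which $u_h$ converges uniformly on $\overline\Omega$ to a solution of (2.1).*

*Proof.* If $x$ and $y$ lie in the same simplex $T\in\mathcal T_h$, the discrete constraint and (2.2) give

$$u_h(x)-u_h(y)\le L(x_T,x-y)\le(1+\omega(Ch))\,L(y,x-y).$$

For fixed $h$ and $y$, this applies to all $x\in\overline\Omega$ near $y$. So, for any path $\gamma\in W^{1,1}([0,1],\overline\Omega)$, the absolutely continuous function $u_h\circ\gamma$ has derivative at most $(1+\omega(Ch))L(\gamma,\dot\gamma)$ for a.e. $t$. Integrating, we find

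$$\frac{u_h}{1+\omega(Ch)}\in K.$$

These functions have zero mean and $\omega(Ch)\to0$. By subsection 2.2, $u_h$ converges uniformly, along a subsequence, to some $u\in K$.

Now let $w\in C^\infty(\mathbb R^d)$ satisfy (3.4). For every $T\in\mathcal T_h$,

$$L^*(x_T,\nabla I_hw|_T)\le\max_{x\in\overline\Omega}L^*(x,\nabla w(x))+C\|\nabla w-\nabla I_hw\|_{L^\infty}.$$

By (3.1), $I_hw\in K_h$ for small $h$, and therefore

$$\langle f_h,u_h\rangle\ge\langle f_h,I_hw\rangle.$$

Along the subsequence, $u_h\to u$ and $I_hw\to w$ uniformly, while the measures $f_h$ converge weakly and so are bounded in total variation. In the limit, $\langle f,u\rangle\ge\langle f,w\rangle$. Lemma 3.1 extends this inequality to all $w\in K$, so $u$ solves (2.1). $\square$

### 3.3 Example

The following example is not needed for the proof, but it shows why it is useful to avoid extensions. Take

$$\Omega=(-1,1)^2\setminus[0,1)^2,\qquad L(x,\xi)=|\xi|,\qquad u=d_L((1,0),\cdot)\in K.$$

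For $0<t<1$ we have $u(t,0)=1-t$. We also have $u(0,t)=1+t$, since the shortest path goes through the origin. These values differ by $2t$ at points whose Euclidean distance is $\sqrt2\,t$.

Any Lipschitz extension $\tilde u$ of $u$ therefore satisfies $\|\nabla\tilde u\|_{L^\infty(D)}\ge\sqrt2$ on every disc $D$ centred at the origin. On this domain one cannot extend $u$ with the same gradient constraint and then mollify, so a proof by convolution needs a further argument at the boundary. The proof of Lemma 3.1 applies unchanged, because it uses (2.3) only at one fixed point $y$ at a time.

## References

[1] John W. Barrett and Leonid Prigozhin. A mixed formulation of the Monge-Kantorovich equations. *M2AN Math. Model. Numer. Anal.*, 41(6):1041–1060, 2007.

[2] Sören Bartels and Patrick Schön. Adaptive approximation of the Monge–Kantorovich problem via primal-dual gap estimates. *ESAIM Math. Model. Numer. Anal.*, 51(6):2237–2261, 2017.

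[3] Jean-David Benamou, Guillaume Carlier, and Roméo Hatchi. A numerical solution to Monge's problem with a Finsler distance as cost. *ESAIM Math. Model. Numer. Anal.*, 52(6):2133–2148, 2018. Statements and proofs are cited from the preprint hal-01261094v1, January 2016.

[4] F. Reese Harvey, H. Blaine Lawson, Jr., and Szymon Pliś. The Richberg technique for subsolutions. arXiv:2005.04033, 2020.

[5] Hitoshi Ishii. Perron's method for Hamilton-Jacobi equations. *Duke Math. J.*, 55(2):369–384, 1987.

[6] Julius Lohmann, Bernhard Schmitzer, and Benedikt Wirth. Duality in branched transport and urban planning. arXiv:2205.12049, 2022.

[7] Vladimir S. Matveev. Can we make a Finsler metric complete by a trivial projective change? arXiv:1112.5060, 2011.

[8] Yurii Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103(1):127–152, 2005.

[9] Rolf Richberg. Stetige streng pseudokonvexe Funktionen. *Math. Ann.*, 175:257–286, 1968.

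[10] Bernhard Schmitzer and Benedikt Wirth. Dynamic models of Wasserstein-1-type unbalanced transport. arXiv:1705.04535, 2017.
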